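# Quantum threshold search in one pass

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantum Threshold Search one holds copies of a $d$-dimensional state, is shown $m$ observables in turn, and must stop at one whose expectation is large. The known online algorithms forget each observable once they have passed on it. We determine what this costs. At any fixed accuracy, and for failure probability $2^{-m}\le\delta\le 1/4$, algorithms with $d^{o(1)}$ qubits of memory need exactly $\Theta(\log m\cdot\log(1/\delta))$ copies. The lower bound holds even for deciding whether a large expectation exists. For that problem $O(\log(m/\delta))$ copies suffice if the observables commute, or if they can be stored. For black-box observables we also find the full trade-off: deciding in $p$ passes takes $\Theta\big(\frac1p\log m\log(1/\delta)+\log(m/\delta)\big)$ copies. In particular, the single-copy quantum OR lemma needs $\Theta(\log m)$ copies when the measurements arrive once, in adversarial order. The lower bounds come from an inequality for entire functions that limits how well any algorithm can resist the anti-Zeno effect.

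## 1 Introduction

Suppose an analyst holds samples from an unknown probability distribution and is shown events $A_1,\dots,A_m$, one after another. She should raise an alarm at an event whose probability is high. She can simply compare each empirical frequency with a threshold. With $O(\log(m/\delta)/\epsilon^2)$ samples, all the frequencies are $\epsilon$-accurate except with probability $\delta$. She never needs to remember an event she has dismissed, and a second look at the list would not improve this bound.

Now replace the distribution by a quantum state $\rho\in\mathbb C^{d\times d}$ and the events by observables $0\le A_t\le I$. Testing $A_t$ disturbs the copies, even when the test raises no alarm. Worse, a slowly rotating sequence of tests can drag the state along with it, so that an observable with $\operatorname{tr}(\rho A_t)=1$ goes unnoticed. This is the *anti-Zeno effect* [BR00].

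Nevertheless, Bădescu and O'Donnell [BO24], improving on Aaronson [Aar20], solved this *Threshold Search* problem online with
$$O\big((\log^2 m+L)\,L/\epsilon^2\big)\qquad(L=\ln(1/\delta))$$
copies. The analysis of Chen, O'Donnell, Pelecanos and Wright [COPW26, Sec. 4], stopped at the first flagged observable and amplified as in [BO24], replaces $\log^2m$ by $\log m$. Like the classical analyst, both procedures use $A_t$ only in round $t$. Unlike her, they pay for confidence multiplicatively.

The appendix of [BO24] removes this product for the *decision* version of the problem, achieving $O(\log(m/\delta)/\epsilon^2)$ by sharpening the quantum OR lemma of Harrow, Lin and Montanaro [HLM17]. But that algorithm measures a spectral projector of a sum over all $m$ amplified observables, so it needs the whole list at once. The contrast suggests a question that does not seem to have been asked:

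> *Does a quantum analyst need to remember the observables she has passed on? If so, how often must she go back to them?*

As far as we know, the only lower bound available for these problems under collective measurements was the classical $\Omega(\log(m/\delta)/\epsilon^2)$; see [GPSTW26] for the same situation in offline Shadow Tomography. Bounds such as those of [CCHL21] concern algorithms that cannot hold several copies at once. Our algorithms may hold all of their copies and much more.

### 1.1 Our work

#### 1.1.1 Threshold Search without the list

Write $\mu_t=\operatorname{tr}(\rho A_t)$. We study the following two problems from [BO24].

**Threshold Search and Threshold Decision.** *The input consists of parameters $\epsilon,\delta$, copies of $\rho$, and pairs $(A_1,\theta_1),\dots,(A_m,\theta_m)$. A Search algorithm either names a $t$ and asserts $\mu_t>\theta_t-\epsilon$, or asserts that $\mu_t\le\theta_t$ for every $t$. It is online if it can name $t$ only while $A_t$ is being presented. A Decision algorithm makes the same assertions but need not name $t$. The assertion must be true except with probability $\delta$.*

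Throughout, $0<\epsilon,\delta\le\frac14$, and $n$ is the number of copies. Every lower bound for Decision also applies to Search.

There are two natural reasons why the list might be unavailable. A *streaming* algorithm sees the full matrix $A_t$ in round $t$ and can do anything with it, but has limited memory between rounds. A *black-box* algorithm has unlimited memory, but can use $A_t$ only through a device lent to it for that round. Section 2.2 defines both models.

**Theorem 1.1.** *Fix $m\ge1000$, $\epsilon$, $\delta$ and $n$. Suppose that, for infinitely many $d$, Threshold Decision is solved by a streaming algorithm with $n$ copies and $d^{o(1)}$ qubits of memory. Then*
$$n=\Omega\!\left(\frac{\log m\cdot\log(1/\delta)}{\epsilon}\right).$$

The hard observables are projectors, chosen in advance. In the black-box model we can also treat algorithms that go through the list several times.

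**Theorem 1.2.** *Let $m\ge1000$ and $d\ge2m$. Suppose a $p$-pass black-box algorithm solves Threshold Decision with $n$ copies and at most $\delta\sqrt d/(80n)$ calls. Then*
$$n=\Omega\!\left(\frac{\log m\cdot\log(1/\delta)}{p\,\epsilon}+\frac{\log(m/\delta)}{\epsilon^2}\right).$$

For every fixed $\epsilon$, both theorems are tight.

**Theorem 1.3.** *Let $\delta\ge2^{-m}$.*

1. *Online Threshold Search can be solved with $O(\log m\cdot\log(1/\delta)/\epsilon^2)$ copies, by an algorithm that is both a one-pass black-box algorithm and a streaming algorithm with $O(n\log d)$ qubits.*
2. *For every $p\ge1$, Threshold Decision can be solved by a $p$-pass black-box algorithm with*
$$n=O\!\left(\frac{\log m\cdot\log(1/\delta)}{p\,\epsilon^2}+\frac{\log(m/\delta)}{\epsilon^2}\right).$$

*In both cases the number of calls does not depend on $d$.*

For $\delta\ge1/\mathrm{poly}(m)$, part 1 already follows from [COPW26, BO24]. What is new in Theorem 1.3 is the wider range of $\delta$, and part 2.

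As an example, fix $\epsilon$ and take $\delta=1/m$. One pass then costs $\Theta(\log^2m)$ copies, the square of the classical cost. For Decision, $\Theta(\log m)$ black-box passes are necessary and sufficient to get back to $O(\log m)$ copies.

We do not determine the exact dependence on $\epsilon$, where a factor of $1/\epsilon$ separates our bounds. Nor do our lower bounds cover online algorithms that store every matrix they see.

#### 1.1.2 The quantum OR lemma in adversarial order

Let $\mathrm{Gap}(a,b)$ be the problem of answering YES if $\mu_t>a$ for some $t$, and NO if $\mu_t\le b$ for all $t$. With the list in hand, one copy solves $\mathrm{Gap}(0.99,0)$: measure the projector onto the span of the ranges of the $A_t$. Watts and Bostanci [WB24] showed that $O(1)$ copies also suffice if one just applies projective measurements drawn at random from the list. In an adversarial order, the anti-Zeno effect defeats this naive strategy. We show that it defeats all strategies.

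**Corollary 1.4.** *In either model, with memory or calls restricted as in Theorems 1.1 and 1.2, solving $\mathrm{Gap}(0.99,0)$ in one pass with error $1/4$ takes $\Theta(\log m)$ copies.*

Classically, one sample is enough.

#### 1.1.3 An anti-Zeno inequality

Both lower bounds rest on a statement in complex analysis. For $y\in\mathbb R^m$, set $y_0=y_{m+1}=0$ and define
$$\operatorname{var}(y)=\sum_{t=0}^m|y_{t+1}-y_t|.$$
Call an entire function $P:\mathbb C^m\to\mathbb C$ **$\kappa$-tame** if $|P(\varphi)|\le\exp(\kappa\operatorname{var}(\operatorname{Im}\varphi))$ for all $\varphi$.

**Theorem 1.5.** *Let $m\ge1000$, $\alpha>0$ and $0<\tau<1$, and let $P$ be $\kappa$-tame. Suppose $|P(\varphi)|\le\tau$ for every real $\varphi$ having a coordinate within $\alpha/20$ of $\alpha$. Then*
$$|P(0)|\le\sqrt\tau\,\exp\!\left(\frac{20\,\kappa\,\alpha}{\ln m}\right).$$

Think of $A_t$ as a projector at angle $\varphi_t$, and of $P(\varphi)$ as the probability of raising no alarm. An algorithm that cannot store $A_t$ learns about the rotation from $A_t$ to $A_{t+1}$ only through its $n$ copies. So $P$ should have degree $O(n)$ in each increment $\varphi_{t+1}-\varphi_t$, which makes it $O(n)$-tame. Section 4 proves this, up to a small error, in both models.

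The proof of Theorem 1.5 exhibits a family of paths, on one of which the algorithm must fail. Each has a logarithmic cusp: it turns by $\Theta(\alpha/\log m)$ at each of $\Theta(\log m)$ dyadic distances from its peak.

**Sources of the techniques.** Our approach is a form of the polynomial method [BBC+01]. It uses the classical fact that the harmonic conjugate of a sawtooth has a logarithmic singularity. Section 4.1 is in the spirit of Aaronson's black-box no-cloning theorem [Aar09]. Section 4.2 hides the state with random matchings, as in [GKK+07, KK19], and adapts the Fourier analysis of channels developed by Kallaugher and Parekh [KP22]. Our algorithms use the logistic-type tests of [COPW26] and their way of counting damaged copies, which goes back to Pickl [Pic11]. We add an exponential weight in the manner of Combes and Thomas [CT73] and, between passes, symmetrization [BBD+97].

## 2 Preliminaries

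### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_\nu$ for the Schatten $\nu$-norm, and $\|\cdot\|_F$ for the Frobenius norm. Quantum channels do not increase the trace norm $\|\cdot\|_1$ of any matrix. For Hermitian $F$, the expression $\mathbf 1[F\ge x]$ denotes a spectral projector. The number of nonzero entries of a vector $k$ over $\mathbb Z_Q$ is $|k|$. As above, $L=\ln(1/\delta)$.

### 2.2 The two models

A **streaming algorithm** with $S$ qubits first maps $\rho^{\otimes n}$ into its memory by an arbitrary channel. In round $t$ it applies to the memory an arbitrary channel depending on $t$, $A_t$ and $\theta_t$. At the end it measures the memory.

In the **black-box** model the $A_t$ are projectors; a general observable is supplied through a Naimark dilation. An algorithm is a circuit on a finite-dimensional space $\mathcal K=\mathbb C^d\otimes\mathcal K'$, which initially holds $\rho^{\otimes n}$ and any number of ancillas. The circuit consists of arbitrary unitaries that do not depend on the $A_t$, of *calls*, and of a final projective measurement. A call to $A_t$ is the controlled reflection $I-2A_t\otimes\Pi$, where $\Pi$ is any projector on $\mathcal K'$.

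A *pass* consists of rounds $t=1,\dots,m$, and in round $t$ only $A_t$ may be called. Our lower bound also allows passes in reverse order. As usual, intermediate measurements can be deferred.

### 2.3 Fourier coefficients of matrix-valued functions

We use the hypercontractive inequality of Ben-Aroya, Regev and de Wolf [BRW08, Thm. 1]. If $f$ is a matrix-valued function on a Boolean cube, with Walsh coefficients $f_T$, then for $1\le\nu\le2$,
$$\sum_T(\nu-1)^{|T|}\|f_T\|_\nu^2\le\big(\mathbf E\|f\|_\nu^\nu\big)^{2/\nu}.\tag{1}$$

**Lemma 2.1.** *Let $Q$ be a power of $2$, let $\zeta=e^{2\pi i/Q}$, and let $S\ge1$. Suppose $f$ maps $\mathbb Z_Q^{N}$ to $2^S\times2^S$ matrices of trace norm at most $1$. Put $\hat f(s)=\mathbf E_z\,\zeta^{-s\cdot z}f(z)$. Then for $\gamma>0$,*
$$\sum_{s\ne0}\gamma^{|s|}\|\hat f(s)\|_1\le2\Big(\big(1+\gamma^2Q^3S^{\log_2Q}\big)^N-1\Big)^{1/2}.$$

*Proof.* Write each coordinate as a block of $\log_2Q$ bits. Take $\nu=1+1/S$, so that $\|X\|_\nu\le\|X\|_1\le2\|X\|_\nu$. Then (1) gives $\sum_TS^{-|T|}\|f_T\|_1^2\le4$.

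Let $J(T)$ be the set of blocks that $T$ meets. The character $\zeta^{s\cdot z}$ is orthogonal to the Walsh function of $T$ unless $J(T)$ is the support of $s$. Their inner product always has modulus at most $1$. So the sum in question is at most $\sum_{T\neq\emptyset}(\gamma Q)^{|J(T)|}\|f_T\|_1$. By Cauchy–Schwarz, this is at most
$$2\Big(\sum_{T\ne\emptyset}(\gamma Q)^{2|J(T)|}S^{|T|}\Big)^{1/2}.$$
With the term $T=\emptyset$ included, the inner sum factors over the blocks, and each factor is at most $1+\gamma^2Q^3S^{\log_2Q}$. ∎

## 3 The anti-Zeno inequality

We first construct an analytic disc centered at $0$. Each of its boundary points has a coordinate close to $\alpha$, yet has an imaginary part of small variation.

**Lemma 3.1.** *Let $m\ge1000$ and $\alpha>0$. There is a holomorphic map $f$ from a neighborhood of the closed unit disc to $\mathbb C^m$, with $f(0)=0$, such that the following holds. If $|z|=1$ and $f(z)=x+iy$ with $x,y$ real, then*

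1. *$\operatorname{var}(y)\le20\alpha/\ln m$;*
2. *there is a $t$ with $|x_t+wy_t-\alpha|\le\alpha/20$ for all $w\in[-1,1]$.*

*Proof.* Let $r=1-1/\sqrt m$, and define
$$h(z)=\log\frac1{1-rz},\qquad f_t(z)=\frac{2\alpha}{\ln m}\,h\big(e^{2\pi it/m}z\big).$$

As $z$ goes once around the unit circle, $1-rz$ goes once around a circle in the right half-plane. Its argument stays in $(-\pi/2,\pi/2)$ and has one maximum and one minimum. Hence $\operatorname{Im}h$ has total variation at most $2\pi$ on the unit circle. Adding the two end terms of $\operatorname{var}$ gives
$$\operatorname{var}(y)\le\frac{2\alpha}{\ln m}\cdot3\pi\le\frac{20\alpha}{\ln m}.$$

For the second item, pick $t$ with $|e^{2\pi it/m}z-1|\le\pi/m$. We have $h(1)=\frac12\ln m$, and $|h'|\le\sqrt m$ on the disc. Therefore $|f_t(z)-\alpha|\le2\pi\alpha/(\sqrt m\ln m)$. It follows that
$$|x_t-\alpha|+|y_t|\le\frac{2\sqrt2\,\pi\alpha}{\sqrt m\ln m}\le\frac\alpha{20}.\qquad∎$$

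*Proof of Theorem 1.5.* Fix $|z|=1$, write $f(z)=x+iy$, and let $\sigma=\kappa\operatorname{var}(y)$. Consider the entire function
$$g(w)=e^{i\sigma w}P(x+wy).$$
By tameness, $|g|\le1$ on the closed upper half-plane. By Lemma 3.1, $|g|\le\tau$ on $[-1,1]$.

Thus $g(w)g(-1/w)$ is bounded and holomorphic on the upper half-plane, and has modulus at most $\tau$ on $\mathbb R\setminus\{0\}$. The maximum principle for bounded functions, applied at $w=i$, gives $|g(i)|^2\le\tau$. In other words,
$$|P(f(z))|\le\sqrt\tau\,e^{\sigma}\le\sqrt\tau\exp(20\kappa\alpha/\ln m).$$
This holds on the whole unit circle. By the maximum principle it also holds at $z=0$. ∎

### 3.1 Consequences for gap problems

Say that $P$ **solves $\mathrm{Gap}(a,b)$ with error $\delta$** if, for real $\varphi$:

- $|P(\varphi)|\le\delta$ whenever $\sin^2\varphi_t>a$ for some $t$;
- $|P(\varphi)|\ge1-\delta$ whenever $\sin^2\varphi_t\le b$ for all $t$.

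**Corollary 3.2.** *Let $m\ge1000$ and let $P$ be $\kappa$-tame. If $P$ solves $\mathrm{Gap}(\frac12,\frac12-\epsilon)$ with error $1.1\delta$, then $\kappa\ge L\ln m/(210\epsilon)$. If $P$ solves $\mathrm{Gap}(0.99,0)$ with error $1.1\delta$, then $\kappa\ge L\ln m/160$.*

*Proof.* In the first case take $\alpha=\arcsin(2\epsilon)\le2.1\epsilon$ and $\varphi_*=\pi/4-\alpha/2$. In the second take $\alpha=\pi/2$ and $\varphi_*=0$. In both cases $\sin^2\varphi_*=b$, and $\sin^2(\varphi_*+u)>a$ whenever $|u-\alpha|\le\alpha/20$.

Real translations preserve tameness. So Theorem 1.5 applies to $\varphi\mapsto P(\varphi_*+\varphi_1,\dots,\varphi_*+\varphi_m)$, and it gives
$$\frac{20\kappa\alpha}{\ln m}\ge\ln\frac{1-1.1\delta}{\sqrt{1.1\delta}}\ge\frac L2-0.37\ge\frac L5.$$
The last two steps use $\delta\le\frac14$. ∎

## 4 The lower bounds

A Threshold Decision algorithm, run with all thresholds equal to $\frac12$, solves $\mathrm{Gap}(\frac12,\frac12-\epsilon)$. So it remains to turn algorithms for gap problems into tame functions.

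### 4.1 Black-box algorithms (proof of Theorem 1.2)

**Proposition 4.1.** *Suppose a $p$-pass black-box algorithm with $n$ copies and $q\le\delta\sqrt d/(80n)$ calls solves $\mathrm{Gap}(a,b)$ with error $\delta$. Then some $2np$-tame function solves it with error $1.1\delta$.*

**The instance.** Let $U$ be a Haar-random $d\times d$ unitary with columns $u_1,\dots,u_d$. The state is $u_2$, and $A_t$ projects onto $\cos\varphi_t\,u_1+\sin\varphi_t\,u_2$. Thus $\mu_t=\sin^2\varphi_t$.

We regard the algorithm's state vector as a function of $U$, that is, as an element of $L^2(\mathrm U(d);\mathcal K)$. Let $\mathcal P$ be the subspace of homogeneous polynomials of degree $n$ in the entries of $u_1$ and $u_2$, with no complex conjugates. The initial state lies in $\mathcal P$, and the algorithm's own unitaries preserve $\mathcal P$. The next lemma says that calls nearly preserve it too.

**Lemma 4.2.** *Let $O=I-2|u_1\rangle\langle u_1|\otimes\Pi$. For $\Phi\in\mathcal P$, the distance from $O\Phi$ to $\mathcal P$ is at most $2(n+1)\|\Phi\|/\sqrt d$.*

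*Proof.* Write $\Psi=(I\otimes\Pi)\Phi=\sum_j|j\rangle\otimes\Psi_j$, and let $h_k=(\langle u_k|\otimes I)\Psi$. Then
$$O\Phi=\Phi-2u_1\otimes h_1,\qquad\sum_k\|h_k\|^2\le\|\Phi\|^2.$$
It suffices to show that $h_1$ is within $(n+1)\|\Phi\|/\sqrt d$ of a homogeneous polynomial of degree $n-1$ in $u_1,u_2$.

For $1\le k\le d$, consider the derivation
$$D_k=\sum_j\Big(u_{k,j}\frac{\partial}{\partial u_{1,j}}-\overline{u_{1,j}}\frac{\partial}{\partial\overline{u_{k,j}}}\Big).$$
This is the complexified derivative of right translation on $\mathrm U(d)$ in the direction $|k\rangle\langle1|$. That matrix is a linear combination of skew-Hermitian matrices with eigenvalues in $\{0,\pm i\}$, with coefficients whose moduli sum to $1$. Along the circle subgroup generated by any such matrix, a polynomial of degree at most $n+1$ in $U,\overline U$ is a trigonometric polynomial of degree at most $n+1$. Parseval's identity and invariance of Haar measure therefore give $\|D_kh_k\|\le(n+1)\|h_k\|$.

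By the product rule, $D_kh_k=-h_1+(\langle u_k|\otimes I)D_k\Psi$. Summing over $k$ and using $\sum_k|u_k\rangle\langle u_k|=I$, we get
$$h_1=\frac1d\sum_j\frac{\partial\Psi_j}{\partial u_{1,j}}-\frac1d\sum_kD_kh_k.$$
The first term is a polynomial of the required kind. The second has norm at most $\frac{n+1}d\sum_k\|h_k\|\le(n+1)\|\Phi\|/\sqrt d$. ∎

*Proof of Proposition 4.1.* Insert the orthogonal projection onto $\mathcal P$ after every call. By Lemma 4.2, the final vector moves by at most $2q(n+1)/\sqrt d\le\delta/20$. Let $\Phi_\varphi\in\mathcal P$ be the component of the modified final vector on which the answer is NO. Then $\|\Phi_\varphi\|^2$ is within $\delta/10$ of the probability of answering NO, averaged over $U$.

For $\beta\in\mathbb R$, let $R_\beta$ be the unitary on $L^2$ given by the substitution
$$(u_1,u_2)\mapsto(\cos\beta\,u_1+\sin\beta\,u_2,\;-\sin\beta\,u_1+\cos\beta\,u_2).$$
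It commutes with the algorithm's own unitaries and with the projection onto $\mathcal P$. For $\Phi\in\mathcal P$, the vector $R_\beta\Phi$ is a trigonometric polynomial of degree at most $n$ in $\beta$. Hence $R_\beta=e^{i\beta H}$ on $\mathcal P$, where $H$ is Hermitian and $\|H\|\le n$.

A call to $A_t$ equals $R_{\varphi_t}OR_{-\varphi_t}$. So a modified round $t$ acts on $\mathcal P$ as $e^{i\varphi_tH}Ce^{-i\varphi_tH}$, where $C$ is a contraction that depends on the round and the pass but not on $\varphi$.

This formula extends $\Phi_\varphi$ to an entire function of $\varphi$. Adjacent exponentials merge into $e^{\pm i(\varphi_{t+1}-\varphi_t)H}$, so each pass has norm at most $\exp(n\operatorname{var}(\operatorname{Im}\varphi))$. Therefore $P(\varphi)=\langle\Phi_{\overline\varphi}|\Phi_\varphi\rangle$ is $2np$-tame. It equals $\|\Phi_\varphi\|^2$ for real $\varphi$. ∎

*Proof of Theorem 1.2.* The first term follows from Proposition 4.1 and Corollary 3.2.

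The second term is the standard classical bound, which we recall. Take a Boolean cube with more than $m$ and at most $2m$ points. Let $\pi_0$ be its uniform distribution, and let $\chi_1,\dots,\chi_m$ be distinct nontrivial characters. Put $A_t=(1+\chi_t)/2$ and $\theta_t=\frac12+\epsilon$. The algorithm must distinguish $\pi_0$ from each $\pi_t=(1+3\epsilon\chi_t)\pi_0$.

For a single $t$ this is a test between two coins, which needs $\Omega(L/\epsilon^2)$ samples. Moreover, the $\chi^2$-divergence of $\frac1m\sum_t\pi_t^{\otimes n}$ from $\pi_0^{\otimes n}$ is $((1+9\epsilon^2)^n-1)/m$. It must be at least $1$, so $n\ge(\ln m)/(9\epsilon^2)$. ∎

### 4.2 Streaming algorithms (proof of Theorem 1.1)

**Proposition 4.3.** *Fix $m,n,a,b,\delta$. Suppose that, for infinitely many $d$, a streaming algorithm with $n$ copies and $S=d^{o(1)}$ qubits solves $\mathrm{Gap}(a,b)$ with error $\delta$. Then some $4n$-tame function solves it with error $\delta$.*

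Theorem 1.1 follows from this proposition and Corollary 3.2. The previous instance is of no use here, since an algorithm that sees a rank-one projector can store many copies of it. We hide the relevant direction inside a projector of high rank.

**The instance.** Fix a power of two $Q>4n$, and let $\zeta=e^{2\pi i/Q}$ and $N=\lfloor d/2\rfloor$. Asymptotic notation refers to $N\to\infty$ with $m,n,Q$ fixed.

Index $2N$ basis vectors by $V=V_0\sqcup V_1$, where $|V_0|=|V_1|=N$. Choose $x\in\mathbb Z_Q^V$ uniformly, and let the state be
$$\psi_x=\frac1{\sqrt{2N}}\sum_{v\in V}\zeta^{x_v}|v\rangle.$$

Let $\varphi_t=\pi r_t/Q$, with $r_t$ an integer. In round $t$, draw a fresh uniformly random matching $M$ between $V_0$ and $V_1$ with $N-\lceil\sqrt N\rceil$ edges. Give the edge $e=(u,v)\in V_0\times V_1$ the label $z_e=x_v-x_u+r_t$. Let $A_t$ project onto the span of the vectors $|u\rangle-\zeta^{z_e}|v\rangle$, for $e\in M$. Then, for every $x$ and $M$,
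$$\mu_t=\frac{|M|}{N}\sin^2\varphi_t.\tag{2}$$

**Fourier expansion.** Write the algorithm's channel in round $t$ as a function of the labels:
$$\Lambda_{t,M,z}=\sum_{s\in\mathbb Z_Q^M}\zeta^{s\cdot z}\,\hat\Lambda_{t,M}(s).$$
Define $\partial s\in\mathbb Z_Q^V$ by placing $-s_e$ at $u$ and $s_e$ at $v$ for each edge $e=(u,v)$. The map $\partial$ is injective. For $g\in\mathbb Z_Q^V$, let $c(g)=\sum_{v\in V_1}g_v$. Conditioned on $x$, the average channel in round $t$ is
$$\Lambda_t(x)=\sum_g\zeta^{g\cdot x+r_tc(g)}\,T_t(g),\qquad\text{where}\quad T_t(g)=\mathbf E_M\sum_{s:\,\partial s=g}\hat\Lambda_{t,M}(s).$$
The maps $T_t(g)$ do not depend on $\varphi$. As Fourier coefficients of a family of channels, they do not increase the trace norm.

Write the initial memory state as $\sigma(x)=\sum_k\zeta^{k\cdot x}\sigma_k$, and let $E$ be the measurement operator for NO. The rounds are independent given $x$, so the probability of answering NO is
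$$\mathbf E_x\operatorname{tr}\big(E\,\Lambda_m(x)\cdots\Lambda_1(x)\,\sigma(x)\big).\tag{3}$$

For $k\in\mathbb Z_Q^V$, let $\operatorname{wt}(k)$ be the sum of the absolute values of its entries, represented in $(-Q/2,Q/2]$. Only frequencies with $\operatorname{wt}(k)\le2n$ occur in $\sigma$. Our aim is to show that larger weights contribute $o(1)$ to (3).

We first discard very high frequencies. Put $K_t=100^tS$.

**Claim 4.4.** *Deleting the terms with $|g|>2K_t$ from each $\Lambda_t(x)$ changes (3) by $o(1)$.*

*Proof.* Let $D=2^S$. Viewed as a $D^2\times D^2$ matrix, a channel has Frobenius norm at most $D$. Any linear map $\Gamma$ on $D\times D$ matrices satisfies $\|\Gamma X\|_1\le\sqrt D\,\|\Gamma\|_F\|X\|_1$.

If $g=\partial s$ with $|s|=j$, then $M$ matches a $j$-subset of $V_0$ determined by $g$ onto a $j$-subset of $V_1$ determined by $g$. This has probability at most $1/\binom Nj$. For $K_t<j\le|M|$ and large $N$, we have $\binom Nj\ge\binom N{K_t}\ge N^{K_t/2}$. Cauchy–Schwarz over $M$, followed by Parseval's identity in $z$, gives
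$$\sum_{|g|>2K_t}\|T_t(g)\|_F^2\le N^{-K_t/2}\,\mathbf E_M\sum_s\|\hat\Lambda_{t,M}(s)\|_F^2\le N^{-K_t/2}D^2.$$
By Parseval's identity in $x$, the deleted part of $\Lambda_t(x)$ has expected Frobenius norm at most $DN^{-K_t/4}$. The retained part has at most $(2NQ)^{2K_t}\le N^{3K_t}$ terms, so it expands the trace norm by at most that factor.

Now truncate the channels one at a time, in the order $t=1,\dots,m$. At step $t$ the later maps are still channels. So this step changes (3) by at most
$$N^{3(K_1+\dots+K_{t-1})}D^{3/2}N^{-K_t/4}\le2^{3S/2}N^{-K_t/5}=o(1).\qquad∎$$

After truncation, averaging over $x$ turns (3) into
$$\sum_{k_0,\dots,k_m}\ \prod_{t=1}^m\zeta^{r_t(c(k_t)-c(k_{t-1}))}\cdot\operatorname{tr}\big(E\,T_m(k_m-k_{m-1})\cdots T_1(k_1-k_0)\,\sigma_{k_0}\big).\tag{4}$$
The sum is over sequences with $\operatorname{wt}(k_0)\le2n$, $|k_t-k_{t-1}|\le2K_t$ and $k_m=0$. Every $k_t$ in such a sequence satisfies $|k_t|\le K$, where $K=2n+2\sum_tK_t=N^{o(1)}$.

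Define
$$w_t=Q^{m-t}\cdot\frac{2K}{\sqrt N}=N^{-1/2+o(1)}.$$

**Claim 4.5.** *For large $N$, every $k$ with $|k|\le K$, and every matrix $X$,*
$$\sum_gw_t^{|k+g|}\,\|T_t(g)X\|_1\le4\,w_{t-1}^{|k|}\|X\|_1.$$
*If the sum is restricted to $g$ with $\operatorname{wt}(k+g)>\operatorname{wt}(k)$, the factor $4$ can be replaced by $N^{-1/2+o(1)}$.*

*Proof.* Assume $\|X\|_1=1$. The sum is at most $\mathbf E_M\sum_sw_t^{|k+\partial s|}\|\hat\Lambda_{t,M}(s)X\|_1$.

Fix $M$. Call an edge *inner*, *boundary* or *outer* according as two, one or none of its endpoints lie in the support of $k$. Let $J$ be the number of inner edges. Split $s=s'+s''$, where $s''$ is the part on the outer edges. There are at most $Q^{|k|}$ choices of $s'$, and
$$|k+\partial s|=|k+\partial s'|+2|s''|.$$

Adding $\partial s'$ preserves the sum of the two entries on each edge. A boundary edge therefore keeps at least one nonzero entry. If it keeps exactly one, that entry has the original value. It follows that $|k+\partial s'|\ge|k|-2J$, and that equality implies $\operatorname{wt}(k+\partial s')\le\operatorname{wt}(k)$.

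For fixed $s'$, split the labels as $z=(z',z'')$ in the same way. Apply Lemma 2.1, with $\gamma=w_t^2=N^{-1+o(1)}$, to the function $z''\mapsto\mathbf E_{z'}\,\zeta^{-s'\cdot z'}\Lambda_{t,M,z}X$. This gives
$$\sum_{s''\ne0}w_t^{2|s''|}\|\hat\Lambda_{t,M}(s'+s'')X\|_1\le\eta,\qquad\eta=N^{-1/2+o(1)}.$$
The term with $s''=0$ is at most $1$.

Recall that $Qw_t=w_{t-1}$. For this $M$, the full sum is thus at most $(1+\eta)\,w_{t-1}^{|k|}w_t^{-2J}$. A term that increases the weight has either $s''\ne0$ or $|k+\partial s'|>|k|-2J$. So the restricted sum is at most $(w_t+\eta)\,w_{t-1}^{|k|}w_t^{-2J}$.

It remains to average over $M$. There are at most $K^2$ possible inner edges, and any $j\le K$ of them are all present with probability at most $(2/N)^j$. Since $w_t^2\ge4K^2/N$,
$$\mathbf E_M\,w_t^{-2J}\le\sum_{j\ge0}\Big(\frac{2K^2}{Nw_t^2}\Big)^j\le2.\qquad∎$$

**Claim 4.6.** $\sum_kw_0^{|k|}\|\sigma_k\|_1\le N^{o(1)}$.

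*Proof.* Expand $|\psi_x\rangle\langle\psi_x|^{\otimes n}$ into matrix units, indexed by tuples in $V^{2n}$. Each has coefficient $(2N)^{-n}\zeta^{k\cdot x}$ for some $k$ determined by the tuple. Its image in the memory has trace norm at most $1$.

A vertex that occurs exactly once in a tuple lies in the support of $k$. So a tuple with $|k|=j$ has at most $n+j/2$ distinct vertices, and there are $O(N^{n+j/2})$ such tuples. The sum is therefore $O\big(\sum_{j\le2n}(w_0\sqrt N)^j\big)=N^{o(1)}$. ∎

*Proof of Proposition 4.3.* Consider the terms of (4) in which the weight increases at a given step. Sum their absolute values over $k_m,k_{m-1},\dots,k_1$ in turn using Claim 4.5, starting from $w_m^{|k_m|}=1$. Then sum over $k_0$ using Claim 4.6. Adding up over the $m$ steps, all terms in which the weight ever increases contribute at most $m4^mN^{-1/2+o(1)}=o(1)$.

In each remaining term, $\operatorname{wt}(k_t)\le2n$ for all $t$. Thus $c(k_t)$ is represented by an integer $c_t$ with $|c_t|\le2n$, and $c_m=0$. Set $\varphi_0=0$. Summation by parts shows that the term depends on $\varphi$ only through the factor
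$$\exp\Big(-2i\sum_{t=0}^{m-1}c_t(\varphi_{t+1}-\varphi_t)\Big).$$
Let $\mathcal T$ be the span of these $(4n+1)^m$ functions. It depends on neither $N$ nor $Q$. We have shown that, on the grid $(\pi/Q)\mathbb Z^m$, the probability of NO is within $o(1)$ of some $P_{Q,N}\in\mathcal T$.

Since $Q>4n$, the spanning functions are orthonormal over one period of the grid. So the coefficients of $P_{Q,N}$ have modulus at most $1+o(1)$. Pass to a subsequential limit as $N\to\infty$, and then to another as $Q\to\infty$. Call the result $P\in\mathcal T$.

Given a real $\varphi$, approximate it by grid points, rounding each coordinate toward the nearest multiple of $\pi$. By (2) and uniform convergence, $|P|\le1$ on $\mathbb R^m$, and $P$ solves $\mathrm{Gap}(a,b)$ with error $\delta$.

Finally, a trigonometric polynomial of degree $4n$ that is bounded by $B$ on $\mathbb R$ is bounded by $Be^{4n|\operatorname{Im}w|}$ at $w\in\mathbb C$. Apply this to each of the $m$ independent variables $\varphi_{t+1}-\varphi_t$ in turn. It shows that $P$ is $4n$-tame. ∎

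## 5 The algorithms

In this section we prove Theorem 1.3. Together with Propositions 4.1 and 4.3 and Corollary 3.2, this also establishes Corollary 1.4.

### 5.1 Preliminary reductions

Call a projector *high* if its expectation is at least $19/20$, and *low* if its expectation is at most $1/20$.

We follow [BO24, Sec. 4.1]. First dilate the observables to projectors. Then treat a block of $O(1/\epsilon^2)$ copies as a single copy, and replace $A_t$ by the projector testing whether its frequency in the block exceeds $\theta_t-\epsilon/2$. By Hoeffding's inequality, the new projector is high if $\mu_t>\theta_t$, and low if $\mu_t\le\theta_t-\epsilon$. So a Search algorithm need only avoid two errors: selecting a low projector, and passing on a high one.

From now on $A_t$, $\rho$ and $n$ refer to the reduced problem. An adaptive adversary sees only passes until the algorithm halts, so we may regard the sequence as fixed.

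Every measurement we make in round $t$ is a function of the commuting projectors obtained by applying the $t$th observable to the individual copies. A black-box algorithm can compute their values coherently, rotate an ancilla accordingly, and uncompute. This takes two calls per original copy.

### 5.2 A weighted norm

Let $\psi$ purify $\rho$, and write $\psi^\perp=I-|\psi\rangle\langle\psi|$. The purification is used only in the analysis. Define
$$G_s=(I+s\psi^\perp)^{\otimes n}.$$
For a projector $A$, let $F(A)=\frac1n\sum_iA^{(i)}$, where $A^{(i)}$ acts on copy $i$.

**Lemma 5.1.** *If $A$ is low and $0<s\le1$, then $\mathbf 1[F(A)\ge\frac14]\le e^{-sn/20}G_s$.*

*Proof.* We have
$$A\le2\langle\psi|A|\psi\rangle\,|\psi\rangle\langle\psi|+2\psi^\perp A\psi^\perp\le\tfrac1{10}I+2\psi^\perp.$$
Hence $I+\frac s2A\le(1+\frac s{20})(I+s\psi^\perp)$. Taking tensor powers gives $(1+\frac s2)^{nF(A)}\le e^{sn/20}G_s$. Finally, $(1+\frac s2)^{n/4}\ge e^{sn/10}$. ∎

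Now fix $1\le\lambda\le n$. Write $G=G_{1/\lambda}$ and $\|v\|_G^2=\langle v|G|v\rangle\ge\|v\|^2$.

**Lemma 5.2.** *Let $A$ be any projector and let $W=e^{\lambda(F(A)-1/2)}$. For every vector $v$,*
$$2\operatorname{Re}\langle v|GW|v\rangle\ge\|W^{1/2}v\|_G^2.$$

*Proof.* Put $u=G^{1/2}W^{1/2}v$ and $Z=G^{-1/2}W^{-1/2}GW^{1/2}G^{-1/2}$. Then $\langle v|GW|v\rangle=\langle u|Z|u\rangle$, so it suffices to show $\|Z-I\|\le\frac12$.

Let $c=\lambda/n\le1$ and $B=(I+\psi^\perp/\lambda)^{-1/2}$. Then $Z=Z_1^{\otimes n}$, where
$$Z_1=I+\tfrac1\lambda B\big(e^{-cA/2}\psi^\perp e^{cA/2}-\psi^\perp\big)B.$$
The operator in parentheses equals
$$(e^{c/2}-1)(I-A)\psi^\perp A+(e^{-c/2}-1)A\psi^\perp(I-A).$$
It is block off-diagonal, and $\|(I-A)\psi^\perp A\|=\|(I-A)\psi\|\,\|A\psi\|\le\frac12$. So its norm is at most $(e^{c/2}-1)/2\le c/3$. Thus $\|Z_1-I\|\le\frac1{3n}$, and $\|Z-I\|\le e^{1/3}-1<\frac12$. ∎

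### 5.3 One pass (proof of Theorem 1.3, part 1)

Set
$$\ell=\lceil L\rceil,\qquad R=8\ell^2m,\qquad\lambda=8\ln R,\qquad\beta=e^{-n/(20\lambda)},$$
and assume $n\ge\lambda$. Since $2\le\ell\le m$, we have $R\ge64$ and $\lambda=O(\log m)$. Define the commuting operators
$$W_t=e^{\lambda(F(A_t)-1/2)},\qquad Y_t=RW_t(I+RW_t)^{-1},\qquad H_t=W_tY_t^\ell,\qquad C_t=(I+H_t)^{-1}.$$

> **Algorithm.** On receiving $A_t$, measure the copies $\ell$ times with the Kraus operators $C_t$ and $(I-C_t^2)^{1/2}$. If the second outcome ever occurs, halt and select $t$. Otherwise pass.

The factor $Y_t^\ell$ suppresses false alarms when $\delta$ is very small. We will use two spectral estimates.

- Where $F(A_t)\le\frac14$, we have $W_t\le R^{-2}$ and $Y_t\le R^{-1}$. Hence $H_t\le R^{-\ell-2}$.
- Where $F(A_t)\ge\frac34$, we have $W_t\ge R^2$ and $Y_t^\ell\ge\frac12$. Hence $C_t\le1/R$.

Number the measurements $j=1,\dots,\ell m$. Given any vector $v_0$, put $v_j=C_tv_{j-1}$, where $t$ is the round containing step $j$. If $v_0=\psi^{\otimes n}$, then $\|v_j\|^2$ is the probability of surviving the first $j$ steps. Let
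$$\Delta_j=\|W_t^{1/2}v_j\|_G^2+\|W_tv_j\|_G^2.$$

**Claim 5.3.** *For every $j$, we have $\|v_j\|_G^2+\sum_{i\le j}\Delta_i\le\frac43\|v_0\|_G^2$.*

*Proof.* Drop the subscript $t$. Lemma 5.2 gives $\|(I+RW)v\|_G\ge\|RWv\|_G$ for all $v$, so $Y$ is a contraction for $\|\cdot\|_G$. Since $W(I-Y)=Y/R$,
$$W-H=R^{-1}(Y+Y^2+\dots+Y^\ell).$$
Its operator norm for $\|\cdot\|_G$ is therefore at most $\gamma=\ell/R=1/(8\ell m)$.

Lemma 5.2 also gives $\|(I+W)v_j\|_G^2\ge\|v_j\|_G^2+\Delta_j$. As $v_{j-1}=(I+H)v_j$, we obtain
$$\|v_{j-1}\|_G\ge\|(I+W)v_j\|_G-\gamma\|v_j\|_G\ge(1-\gamma)\big(\|v_j\|_G^2+\Delta_j\big)^{1/2}.$$
Iterate this inequality and use $(1-\gamma)^{2\ell m}\ge\frac34$. ∎

Let $V=C_m^\ell\cdots C_1^\ell$ be the operator applied when the algorithm passes on everything.

**Claim 5.4.** *If some $A_t$ is high, then $\|Vv_0\|^2\le(2\beta+R^{-2\ell})\|v_0\|_G^2$ for every $v_0$.*

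*Proof.* Let $j=\ell t$ and $\Pi=\mathbf 1[F(A_t)\le\frac34]$. Lemma 5.1, applied to $I-A_t$, gives $\Pi\le\beta G$. Hence
$$\|Vv_0\|^2\le\|v_j\|^2=\|\Pi v_j\|^2+\|(I-\Pi)C_t^\ell v_{j-\ell}\|^2\le\beta\|v_j\|_G^2+R^{-2\ell}\|v_0\|^2.$$
Now apply Claim 5.3. ∎

**Claim 5.5.** *The algorithm selects a low projector with probability at most $3\beta+R^{-\ell}$.*

*Proof.* Take $v_0=\psi^{\otimes n}$, so that $\|v_0\|_G=1$. The probability of halting at step $j$ is
$$\|v_{j-1}\|^2-\|v_j\|^2=\langle v_j|(2H_t+H_t^2)|v_j\rangle.$$
Suppose $A_t$ is low. Let $\Pi=\mathbf 1[F(A_t)\ge\frac14]$, so that $\Pi\le\beta G$. Since $H_t\le W_t$,
$$2H_t+H_t^2\le3R^{-\ell-2}I+2W_t^{1/2}\Pi W_t^{1/2}+W_t\Pi W_t.$$
So the halting probability is at most $3R^{-\ell-2}+2\beta\Delta_j$. Sum over the at most $\ell m$ such steps and use Claim 5.3. ∎

By Claims 5.4 and 5.5, the total error is at most $5\beta+2R^{-\ell}$. We have $R^{-\ell}\le\delta^4$. Taking $n=\lceil20\lambda\ln(10/\delta)\rceil=O(\log m\cdot\log(1/\delta))$ makes the error at most $\delta$. Between rounds the algorithm stores only the copies. This proves part 1. ∎

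### 5.4 Several passes (proof of Theorem 1.3, part 2)

Claim 5.4 bounds the ordinary norm of the output by the weighted norm of the input. To iterate it we need a step in the opposite direction. Adding a $1/\lambda$ fraction of fresh copies and symmetrizing provides one.

**Lemma 5.6.** *Let $n'\ge(1+1/\lambda)n$, and let $\Pi_{\rm sym}$ project onto the symmetric subspace of $n'$ purified copies. For every vector $v$ on $n$ purified copies,*
$$\big\|\Pi_{\rm sym}\big(v\otimes\psi^{\otimes(n'-n)}\big)\big\|_G\le\|v\|,$$
*where $G$ is taken on $n'$ copies.*

*Proof.* Let $E_j$ project onto the subspace in which exactly $j$ copies are orthogonal to $\psi$. Then $G=\sum_j(1+1/\lambda)^jE_j$. Let $B$ project the last $n'-n$ copies onto $\psi$. Both $B$ and $\Pi_{\rm sym}$ commute with every $E_j$.

The average of $E_jB$ under conjugation by permutations is $\binom nj\binom{n'}j^{-1}E_j$. Hence
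$$\|\Pi_{\rm sym}E_jB\|^2=\|\Pi_{\rm sym}E_jB\,\Pi_{\rm sym}\|\le\binom nj\binom{n'}j^{-1}\le\Big(\frac n{n'}\Big)^j\le(1+1/\lambda)^{-j}.$$
The vector $v'=v\otimes\psi^{\otimes(n'-n)}$ is fixed by $B$. Therefore $\|\Pi_{\rm sym}v'\|_G^2\le\sum_j\|E_jv'\|^2=\|v\|^2$. ∎

Keep $\ell,R,\lambda$ as before. We use only $p'=\min\{p,\ell,\lfloor\lambda\rfloor\}$ passes. Set
$$n_1=\lceil100\lambda\ell/p'\rceil,\qquad n_{i+1}=\lceil(1+1/\lambda)n_i\rceil\le(1+2/\lambda)n_i.$$
The number of copies is
$$n_{p'}\le e^2n_1=O(\lambda\ell/p+\lambda+\ell),$$
as required.

Let $V_i$ be the operator $V$ of Section 5.3 on the first $n_i$ copies. Define
$$X_1=V_1,\qquad X_{i+1}=V_{i+1}\cdot\mathbf E_\pi\big[\pi(X_i\otimes I)\pi^{-1}\big],$$
where $\pi$ is a uniformly random permutation of the first $n_{i+1}$ copies.

By induction, there is an $i$-pass circuit that applies $X_i$ in the branch where all its ancillas return to their initial state. Indeed, prepare a uniform superposition over $\pi$, apply $\pi^{-1}$, run the circuit for $X_i$, apply $\pi$, and undo the preparation. Then spend one more pass on $V_{i+1}$.

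> **Algorithm.** Run the circuit for $X_{p'}$. Answer NO if all ancillas are found in their initial state, and YES otherwise.

Let $\xi_i=X_i\psi^{\otimes n_i}$, so that the probability of NO is $\|\xi_{p'}\|^2$. The operator $X_i$ acts trivially on the purifying registers. So conjugating it by $\pi$ has the same effect whether or not those registers are permuted too. Consequently
$$\xi_{i+1}=V_{i+1}\,\Pi_{\rm sym}\big(\xi_i\otimes\psi^{\otimes(n_{i+1}-n_i)}\big).\tag{5}$$

**Case 1: some $A_t$ is high.** In every pass $\beta\le e^{-5\ell/p'}$. By (5), Claim 5.4 and Lemma 5.6, each pass multiplies the squared norm by at most
$$2e^{-5\ell/p'}+R^{-2\ell}\le3e^{-5\ell/p'}\le e^{-\ell/p'},$$
where the last step uses $p'\le\ell$. Hence $\|\xi_{p'}\|^2\le e^{-\ell}\le\delta$.

**Case 2: every $A_t$ is low.** We have $n_i\ge100\max\{\lambda,\ell\}\ge50(\lambda+\ell)$. Since $I-C_t\le H_t$, Lemma 5.1 with $s=1$ gives
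$$\|(I-C_t)\psi^{\otimes n_i}\|\le R^{-\ell-2}+e^{-n_i/40}\le2\delta R^{-2}.$$
All operators in (5) are contractions, and $\Pi_{\rm sym}$ fixes tensor powers of $\psi$. There are $p'\ell m\le R/8$ factors $C_t$ in total. So $\|\xi_{p'}-\psi^{\otimes n_{p'}}\|\le\delta/(4R)$, and $\|\xi_{p'}\|^2\ge1-\delta$.

In all other cases either answer is correct. This proves part 2. ∎
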